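# Learnability of Rational Choice: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kalai's theorem that the rationalizable choice functions on $N$ alternatives form a class of P-dimension $N-1$. The proof needs only the pigeonhole principle and one extremal choice, where the original used linear algebra. We also prove directly that $O(N)$ random examples suffice for learning this class, and that no nonempty class invariant under relabeling has smaller P-dimension.

## 1 Introduction

Our aim is to explain, as simply as possible, why the behavior of an agent who maximizes a linear order can be predicted from few observations.

Let $X$ be a set of $N\ge 2$ alternatives, and call its nonempty subsets *menus*. A *choice function* $c$ selects an element $c(A)\in A$ from each menu $A$. It is *rationalizable* if, for some linear order on $X$, we have $c(A)=\max A$ for all $A$. We write $\mathcal C$ for the class of these functions.

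We use the PAC-model of Valiant (1984) in the form adopted by Kalai (2002). An observer sees the values of an unknown member $c$ of a known class $F$ on $t$ menus, drawn independently from a distribution $\nu$. She then names some $c'\in F$ which fits these examples. She *fails* if $c'(A)\ne c(A)$ for a new menu $A$, drawn independently from $\nu$. The class is *learnable from $t$ examples with probability at least $1-\epsilon$* if she fails with probability at most $\epsilon$ for every $c$, every $\nu$ and every rule for naming $c'$.

Kalai measured learnability by the P-dimension, whose definition we recall in Section 2. In Section 3 we give a new proof of his main result (his Theorem 3.1):

**Theorem 1.1 (Kalai).** $\dim_P\mathcal C=N-1$.

The proof takes two paragraphs and quotes no other result. The idea is to put a token in each of $N$ menus, spreading the tokens as widely as possible. If the theorem failed, some order would let every token move upward within its menu, and a chain of such moves would spread the tokens further.

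Sections 4 and 5 are supplements, and the proof of Theorem 1.1 does not depend on them. Kalai obtained the next statement by combining Theorem 1.1 with a general theorem of statistical learning theory. In Section 4 we prove it from first principles.

**Theorem 1.2 (Kalai).** *For every $\epsilon>0$ there is an integer $K$, independent of $N$, such that $\mathcal C$ is learnable from $K(N-1)$ examples with probability at least $1-\epsilon$.*

In Section 5 we compare $\mathcal C$ with other *symmetric* classes, those preserved by every relabeling of the alternatives.

**Theorem 1.3.** *If $F$ is a nonempty symmetric class of choice functions, then $\dim_P F\ge N-1$. If $F$ is also learnable from $t$ examples with probability at least $1-\epsilon$, then $t\ge(1-\epsilon)(N-1)$.*

Kalai derived this bound on the P-dimension for $N\ge 8$ from a difficult theorem on tournaments, and he expected a simpler proof covering all $N$. Our comparisons with his work refer to the manuscript of January 2002; we have not examined the text of the journal version.

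## 2 Shattering and the P-dimension

Let $F$ be a class of choice functions. A list $(A_1,a_1),\dots,(A_s,a_s)$ of menus $A_i$ and alternatives $a_i$ is *shattered* by $F$ if for each $B\subseteq\{1,\dots,s\}$ some $c_B\in F$ satisfies

$$c_B(A_i)=a_i\iff i\in B .$$

The *P-dimension* $\dim_P F$ is the greatest length of a shattered list. Any part of a shattered list is shattered, so to prove $\dim_P F\le N-1$ it is enough to rule out lists of length $N$.

## 3 The P-dimension of the class of rationalizable choice functions

**Proof of Theorem 1.1:** For the lower bound we use Kalai's example. Fix $a\in X$. The $N-1$ pairs $(\{a,x\},a)$ with $x\neq a$ are shattered, since each $x$ can be ranked above or below $a$ at will.

For the upper bound, suppose that $(A_1,a_1),\dots,(A_N,a_N)$ is shattered. Place $N$ tokens, token $i$ on some $x_i\in A_i$, so that *as many alternatives as possible are occupied*. Shattering, with $B=\{i: a_i\ne x_i\}$, gives a linear order in which $\max A_i=a_i\neq x_i$ for $i\in B$, and $\max A_i\ne a_i=x_i$ for $i\notin B$. Hence

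$$x_i<\max A_i\quad\text{for every } i. \tag{3.1}$$

In particular the largest element of $X$ is unoccupied, so some token $i_1$ shares its place with another token. If $\max A_{i_1}$ is occupied, let $i_2$ be a token there; if $\max A_{i_2}$ is occupied, let $i_3$ be a token there; and so on. By (3.1) we have $x_{i_1}<x_{i_2}<\cdots$, so these tokens are distinct and we reach a token $i_k$ for which $\max A_{i_k}$ is unoccupied. Now move each of $i_1,\dots,i_k$ to the maximum of its menu. No place is left empty: $x_{i_1}$ keeps a token, and for $j\ge2$ the place $x_{i_j}$ receives token $i_{j-1}$. But $\max A_{i_k}$ has become occupied, which contradicts the choice of the placement. □

**Remark:** Think of $x_i$ as a guess at what the agent will choose from $A_i$. The last paragraph shows that, given any $N$ menus, an observer who makes her guesses as varied as possible is right at least once, whatever the agent's order. The preceding paragraph shows that on a shattered list she could be wrong every time.

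We now compare this proof with earlier arguments. The only previous proof of Theorem 1.1 known to us is Kalai's. He encodes each pair $(A_i,a_i)$ by a vector in $\mathbb R^N$, weighted to have coordinate sum zero, and takes a linear dependence among the $N$ vectors. The signs of its coefficients define $B$, and a case analysis of a suitably chosen coordinate gives the contradiction.

His argument can also be stated in terms of half-spaces. If the $r$-th lowest alternative has utility $N^r$ and $|A|\ge 2$, then $a\in A$ is chosen exactly when its utility exceeds the average over $A$. One may then quote the Vapnik-Chervonenkis dimension of half-spaces, but the linear dependence argument reappears in the proof of the quoted result. (For pairs, a linear description of this kind is also used by Daliri and Mackey (2026, Section 4.1).) The proof above needs no encoding and no theory of dimension. It is at the level of Kalai's separate argument for two-element menus, which rests on the existence of a cycle in a graph with $N$ vertices and $N$ edges.

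Two of our ingredients come from matching theory. The chain $i_1,\dots,i_k$ is an augmenting path, as in Berge (1957). Letting a matching decide a list of yes-or-no answers is the idea of the well-known proof, by Hall's marriage theorem, of Tarsi's lemma that a minimally unsatisfiable formula in conjunctive normal form has more clauses than variables; see Aharoni and Linial (1986) and Filmus et al. (2023). We have no need for Hall's theorem or its proof. There the work lies in showing that an augmenting path exists. Here the order supplies one, because a path that always goes to the maximum can neither stall nor return.

## 4 Learnability from random examples

The proof of Theorem 1.2 rests on the fact that rational choices from a given list of menus can be recovered from the number of times each alternative is chosen. For two-element menus this says that an acyclic orientation of a graph is determined by its in-degrees; see the proof in Witkowski (2026, Lemma 3.1) of a bound of Manber and Tompa (1984). For general menus it is known from the description of the vertices of hypergraphic polytopes (Benedetti, Bergeron and Machacek (2019)). We include a proof.

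**Proposition 4.1.** *For any menus $A_1,\dots,A_m$, not necessarily distinct, there are at most $\binom{m+N-1}{N-1}$ sequences $(c(A_1),\dots,c(A_m))$ with $c\in\mathcal C$.*

**Proof:** Suppose that every alternative occurs equally often in the sequence of $c$ and in that of $c'$. Let $r(x)$ be the rank of $x$, counted from the bottom, in the order defining $c$. Then $\sum_i r(c(A_i))=\sum_i r(c'(A_i))$, while $r(c(A_i))\ge r(c'(A_i))$ for each $i$. So the two sequences coincide. A sequence is thus determined by $N$ nonnegative integers with sum $m$. □

What remains is a version of the double-sample argument of Vapnik and Chervonenkis (1971) and Blumer et al. (1989).

**Proof of Theorem 1.2:** Let $c'$ be named after seeing the values of $c$ on $A_1,\dots,A_t$, and let $p$ be the probability of failure. Draw $t$ further independent menus $A_{t+1},\dots,A_{2t}$ from $\nu$. For $g\in\mathcal C$ put

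$$D(g)=\{i\le 2t: g(A_i)\ne c(A_i)\}.$$

By Proposition 4.1, the family $\mathcal D$ of distinct sets $D(g)$ has at most $M=\binom{2t+N-1}{N-1}$ members. For each $t$-element set $H\subseteq\{1,\dots,2t\}$ let

$$Z_H=\sum_{D\in\mathcal D,\ D\subseteq H}2^{|D|}.$$

A set of size $k\le t$ lies in a fraction $\prod_{j=0}^{k-1}\frac{t-j}{2t-j}\le 2^{-k}$ of the sets $H$, and a larger set lies in none. So the average of $Z_H$ over $H$ is always at most $M$. Since the menus are independent and identically distributed, all the $Z_H$ have the same expectation, which is therefore at most $M$.

The set $D(c')$ lies in $H_0=\{t+1,\dots,2t\}$ and has expected size $tp$. By convexity,

$$2^{tp}\le \mathbf E\,2^{|D(c')|}\le\mathbf E\,Z_{H_0}\le M .$$

Take $t=K(N-1)$. The inequality $\binom nd\le(en/d)^d$ gives

$$p\le \frac{\log_2\big(e(2K+1)\big)}{K},$$

which is at most $\epsilon$ once $K$ is large enough. □

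## 5 Optimality among symmetric classes

For a permutation $\pi$ of $X$ and a choice function $c$, let $c^\pi(A)=\pi^{-1}(c(\pi(A)))$. A class is symmetric if, together with $c$, it contains every $c^\pi$.

**Proof of Theorem 1.3:** Let $X=\{1,\dots,N\}$ and $A_i=\{i,\dots,N\}$. We claim that $F$ shatters the pairs $(A_i,i)$, $1\le i\le N-1$. Fix $c\in F$ and $B\subseteq\{1,\dots,N-1\}$. Remove the alternatives from $X$ one at a time, writing $Y_i$ for the set present at step $i$ and $\pi(i)$ for the element removed. At step $i<N$, remove $c(Y_i)$ if $i\in B$ and any other element if $i\notin B$; this is possible because $|Y_i|\ge2$. Then $\pi(A_i)=Y_i$, so for $i<N$,

$$c^\pi(A_i)=i\iff c(Y_i)=\pi(i)\iff i\in B .$$

Thus $c_B=c^\pi$ has the required property.

For the second assertion, let $\nu$ be uniform on $A_1,\dots,A_{N-1}$ and let the unknown function be $c_{\{1,\dots,N-1\}}$. If $B$ is the set of indices of the observed menus, then $c_B$ fits the examples and is wrong on each of the other $N-1-|B|$ menus. An observer who names $c_B$ fails with probability at least $1-t/(N-1)$, so this number is at most $\epsilon$. □

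**Remark:** Kalai's argument uses the theorem of Havet and Thomassé (2000) on oriented Hamiltonian paths in tournaments, and for $N\ge8$ it also covers choice functions defined only on pairs. Ours uses large menus and does not recover that stronger statement.

## 6 Conclusion

The P-dimension of rational choice is less than $N$ because $N$ tokens, spread as widely as their menus allow, cannot all lie below the maxima of those menus. The linear bound on the number of examples and the optimality of $\mathcal C$ also have short direct proofs. It would be interesting to know whether moving tokens can determine the exact P-dimension of other procedures based on one order, such as choosing the second-best or the median alternative.
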